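# Compressing Deep Equilibrium Layers: Nearly Optimal Communication of the Feedback Matrix under Max-Norm Contraction

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated deep equilibrium learning saves communication by sharing one implicit layer $z=\phi(Bz+Cx+b)$, with $\|B\|_\infty\le\kappa<1$, in place of many explicit layers. At width $n$, the feedback matrix $B$ still has $n^2$ entries, and errors in them can be amplified by the effective depth $H=1/(1-\kappa)$. We determine how far $B$ can be compressed. Our method, SpEQ, sees no data and returns a random, equally contractive matrix with $\tilde O(n/\varepsilon^2)$ nonzero entries, a number that depends only polylogarithmically on $H$. For each fixed input and each nondecreasing, component-wise non-expansive activation, it preserves every neuron of the equilibrium to within $\varepsilon\|z\|_\infty$ with high probability. The proof rests on a low-rank property shared by the Green's functions of all Markov chains. For small $\varepsilon$, large $n$ and $\kappa\ge1/2$, we prove that any encoding of ReLU layers needs $\Omega(n\min\{n,\varepsilon^{-2}\})$ bits. If the activation instead sorts neurons in pairs and $H\ge2\log_2n$, the optimal size is $\tilde\Theta(n\min\{n,H^2\varepsilon^{-2}\})$. The results are asymptotic, and the hidden logarithmic factors are large.

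## 1 Introduction

Federated learning (FL) keeps data on clients' devices and moves models instead, so model size is a basic cost. The FeDEQ framework of Le et al. [1] reduces this cost by sharing a single equilibrium layer, on top of which each client trains a personalized head. It reports models two to four times smaller than explicit networks of similar accuracy. Compressing the layer further meets three obstacles: (1) *error amplification*, since an error in a feedback weight recirculates about $H$ times; (2) *private data*, which prevent the server from tuning the compression to the inputs; and (3) *private heads*, which may read any neuron, so that accuracy on average over neurons is insufficient.

Existing tools overcome only some of these obstacles. Sampling weights independently needs no data and controls every neuron, but its guarantee costs about $H^2/\varepsilon^2$ weights per neuron. Spectral sparsification avoids the polynomial dependence on $H$, but controls a quadratic energy.

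This paper asks: *How many bits of the feedback matrix must a client receive to recover every coordinate of the equilibrium, and must this number grow polynomially with the effective depth?* We answer with a construction, *Sparse EQuilibrium encoding* (SpEQ), and with lower bounds. Our contributions are the following.

- For nondecreasing, component-wise non-expansive activations, $\tilde O(n/\varepsilon^2)$ bits give relative error $\varepsilon$ in the max norm, with high probability on each fixed input (Theorem 4.6). This covers ReLU, leaky ReLU, tanh, sigmoid and Softplus, with arbitrary inputs and biases.
- For every $B$ with $\|B\|_\infty<1$, the weights in each column influence the linear equilibrium through polylogarithmically many directions, up to a remainder whose size is independent of $H$ (Lemma 4.5).
- The size of SpEQ is optimal up to logarithmic factors for ReLU, when $\kappa\ge1/2$ and $\varepsilon$ is small but at least $n^{-1/2}$. Accuracy on all inputs simultaneously costs $\Omega(n^2)$ bits (Theorem 5.2).
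- The component-wise assumption is essential. With the non-expansive MaxMin activation and $H\ge2\log_2n$, the factor $H^2$ of independent sampling is necessary, up to logarithms and the cap $n^2$ (Theorem 5.3).

## 2 Related Work

**Deep equilibrium learning** defines a layer by a fixed-point equation [2]. The well-posedness condition used in FeDEQ comes from El Ghaoui et al. [3]. Wu et al. [4] separate equilibrium layers from explicit networks of limited depth. Recent work studies the quantization of equilibrium and looped models [5, 6]. Our question is the worst-case number of bits needed by any encoding.

**Sparsification by sampling** is a standard way to approximate networks with bounded $\ell_1$ weight norms [7]. In our setting it gives $\tilde O(H^2/\varepsilon^2)$ weights per neuron (Section 3.2). For Markov decision processes, $\tilde O(H/\varepsilon^2)$ samples per row suffice when the error is measured against the worst-case range of the value function [8].

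**Graph sparsification** achieves nearly linear size for undirected graphs [9] and for Eulerian directed graphs [10, 11, 12]. Its guarantees hold for all vectors but are stated in energy norms, and direct conversion to the max norm loses polynomial factors. The closest method to ours is that of Jambulapati et al. [12], who repeatedly reweight edges by random signs projected onto a subspace, in the spirit of discrepancy walks [13]. We borrow that scheme. Our contribution is the choice of subspace. We know of no earlier max-norm guarantee of nearly linear size with polylogarithmic dependence on $H$, even for linear layers.

**Proof techniques** come from several other sources. Lemma 4.3 was suggested by Serre's optimal-transport proof of compensated integrability [14], and it uses Rockafellar's potential for cyclically monotone sets [15]. The use of Cauchy variables for $\ell_1$ low-rank approximation follows [16]. Lemma 5.1 is a reconstruction argument of the kind introduced in [17].

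## 3 Problem Formulation

### 3.1 Equilibrium Representation

We write $\|\cdot\|$ for the max norm of a vector and for the induced matrix norm, the largest $\ell_1$ norm of a row. Let $n\ge2$, and let $B\in\mathbb R^{n\times n}$ satisfy $\|B\|\le\kappa<1$. Put $H=1/(1-\kappa)$. We absorb the input into the *injection* $c=Cx+b$, which may be any vector in $\mathbb R^n$.

If $\phi:\mathbb R^n\to\mathbb R^n$ is non-expansive in the max norm, the equation
$$z=\phi(Bz+c)$$
has a unique solution. If $z'$ is the solution for another matrix $B'$ with $\|B'\|\le\kappa$, then $\|z'-z\|\le\kappa\|z'-z\|+\|(B'-B)z\|$. Hence
$$\|z'-z\|\le H\,\|(B'-B)z\|. \tag{1}$$

### 3.2 Communication Model

The server and the clients know $\phi$ and share a random seed. The server maps $B$ and the seed to a message of fixed length. A client maps the message, the seed and its own $c$ to an estimate $\hat z$. Computation is unrestricted.

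For $\varepsilon,\delta\in(0,1/2]$, such a scheme is an *$(\varepsilon,\delta)$-code* if, for every $B$ with $\|B\|\le\kappa$ and every $c$,
$$\Pr\big[\|\hat z-z\|\le\varepsilon\|z\|\big]\ge1-\delta .$$
A tilde, as in $\tilde O$, hides powers of $\ell=\ln(nH/(\varepsilon\delta))$.

**Rounding.** Let $\tau=\varepsilon/(4nH)$. Rounding all entries toward zero to multiples of $\tau$ does not increase $\|B\|$. By (1), it moves the equilibrium by at most $\varepsilon\|z\|/4$. Each remaining entry costs $O(\ell)$ bits, so $O(n^2\ell)$ bits always suffice.

**Independent sampling.** Replace each nonzero row $B_i$ by the average of $k$ independent vectors $\|B_i\|_1\operatorname{sgn}(B_{ij})e_j^\top$, with $j$ drawn proportionally to $|B_{ij}|$. For $k=\lceil8H^2\varepsilon^{-2}\ln(2n/\delta)\rceil$, Hoeffding's inequality gives $\|(B'-B)z\|\le\varepsilon\|z\|/(2H)$ with probability at least $1-\delta$. After rounding, (1) shows that every non-expansive activation has a code of length
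$$\tilde O(nH^2/\varepsilon^2). \tag{2}$$

## 4 SpEQ: Algorithm Design

### 4.1 Pruning via Constrained Random Reweighting

Let $G=(I-B)^{-1}$. For each column $j$, define the $n\times n$ *sensitivity matrix*
$$S_j[i,s]=G_{si}B_{ij}.$$
In a linear layer, a small relative change in $B_{ij}$ moves neuron $s$ at rate $S_j[i,s]z_j$. The total $\sum_{i,j}|S_j[i,s]|$ can be of order $H$. Lemma 4.5 shows, however, that there are matrices $R_1,\dots,R_n$ with
$$\operatorname{rank}(S_j-R_j)\le K,\qquad \max_s\sum_{i,j}|R_j[i,s]|\le K,\qquad \sum_{i,j}\max_s|R_j[i,s]|\le Kn, \tag{3}$$
where $1\le K=O(\log^6n)$ depends only on $n$. SpEQ changes the weights only in directions that the low-rank parts $S_j-R_j$ annihilate.

Call an entry *live* if $|B_{ij}|\ge\tau$, and set
$$\beta=\sqrt{2\ln(8n^2)},\qquad \gamma=\frac1{2K\beta},\qquad \Lambda=\ln\frac4\tau,$$
$$T=\Big\lceil\frac{8\Lambda}{\gamma^2}\ln\frac{2n^2\Lambda}{\delta}\Big\rceil,\qquad \rho=\frac{\varepsilon^2}{256\,T^2\ln(4nT/\delta)} .$$

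> **Algorithm 1: SpEQ**
>
> Repeat steps 1–4 for at most $T$ rounds, as long as more than $6Kn/\rho$ entries are live.
>
> 1. Choose $R_j$ satisfying (3) for the current $B$. Call a live entry $(i,j)$ *free* if $\max_s|R_j[i,s]|\le\rho$.
> 2. Let $\mathcal U$ be the space of matrices $\xi$ supported on free entries such that $\sum_j|B_{ij}|\xi_{ij}=0$ for all $i$, and $\sum_i\xi_{ij}(S_j-R_j)[i,s]=0$ for all $j,s$.
> 3. Let $\xi$ be the orthogonal projection onto $\mathcal U$ of a matrix of independent uniform signs. If $\max_{i,j}|\xi_{ij}|>\beta$, set $\xi=0$.
> 4. Update $B_{ij}\leftarrow(1+\gamma\xi_{ij})B_{ij}$.
>
> If more than $6Kn/\rho$ entries are still live, return $0$. Otherwise return $B$, rounded toward zero to multiples of $\tau$.

Every multiplier in step 4 lies in $[1/2,3/2]$. The first constraint in step 2 therefore preserves the $\ell_1$ norm of each row, and $\|B\|\le\kappa$ holds throughout.

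### 4.2 Accuracy Analysis

**Assumption 4.1.** The activation has the form $\phi(u)_i=\phi_i(u_i)$, where every $\phi_i$ is nondecreasing and $1$-Lipschitz.

We first remove the activation from the problem. We then prove (3) in three lemmas and use it to analyze the algorithm.

**Lemma 4.2 (Reduction to a linear layer).** *Suppose Assumption 4.1 holds and $\|B\|,\|B'\|\le\kappa$. Let $M=(I-B)^{-1}(B'-B)$. If $\|M\|\le1/2$, then the equilibria for any common injection satisfy $\|z'-z\|\le4\|Mz\|$.*

*Proof.* Put $p=(I-B')^{-1}(B'-B)z$. Since $I-B'=(I-B)(I-M)$, we have $p=(I-M)^{-1}Mz$, so $\|p\|\le2\|Mz\|$.

By Assumption 4.1, $z'-z=D(B'z'-Bz)$ for a diagonal matrix $D$ with entries in $[0,1]$. Let $w=z'-z-p$. The identity $B'p+(B'-B)z=p$ gives
$$w=DB'w-(I-D)p .$$
At a coordinate $i$ where $|w_i|$ is largest, $(1-\kappa D_{ii})\|w\|\le(1-D_{ii})\|p\|$. Hence $\|w\|\le\|p\|$ and $\|z'-z\|\le2\|p\|$. ∎

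A *circulation* on a set $V$ of $N$ vertices is a nonnegative matrix $F$ whose row sum and column sum agree at every vertex. Thus
$$\sum_{u,v}F_{uv}\big(\varphi(u)-\varphi(v)\big)=0\quad\text{for every }\varphi:V\to\mathbb R. \tag{4}$$
Define $(Lf)(v)=\sum_uF_{uv}(f(v)-f(u))$. By (4), the entries of $Lf$ sum to zero. Fix $t=\lceil\log_2(2N)\rceil$.

The next lemma is the main tool. Given $t$ functions with small $Lf$, each vertex can choose a combination of them that is nearly constant on its in-neighbors.

**Lemma 4.3 (Local linear dependence).** *For any $f=(f_1,\dots,f_t):V\to\mathbb R^t$, there are nonzero vectors $\theta_v\in\{-1,0,1\}^t$ such that*
$$\sum_{u,v}F_{uv}\,\big|\theta_v\cdot(f(u)-f(v))\big|\le\sum_{l=1}^t\|Lf_l\|_1 .$$

*Proof.* Assign to each vertex $v$ two points $p_v,p'_v\in\{0,1\}^t$, with all $2N$ points distinct. Among such assignments, choose one that maximizes $\sum_v(p_v+p'_v)\cdot f(v)$. Put $\theta_v=p_v-p'_v$. In the complete directed graph on $V$, give the arc $v\to u$ the gain
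$$g(v,u)=\max\big\{p_v\cdot(f(u)-f(v)),\ p'_v\cdot(f(u)-f(v))\big\}.$$

No simple cycle has positive total gain. Otherwise each vertex on the cycle could pass its maximizing point to the next vertex, improving the assignment. Hence the largest gain $\varphi(u)$ of a walk ending at $u$ is finite, and
$$2\big(\varphi(u)-\varphi(v)\big)\ge2g(v,u)=(p_v+p'_v)\cdot(f(u)-f(v))+\big|\theta_v\cdot(f(u)-f(v))\big| .$$
Multiply by $F_{uv}$, sum, and apply (4):
$$\sum_{u,v}F_{uv}\big|\theta_v\cdot(f(u)-f(v))\big|\le\sum_v(p_v+p'_v)\cdot(Lf)(v).$$
Since $\sum_v(Lf)(v)=0$, we may replace $p_v+p'_v$ by $p_v+p'_v-\mathbf 1\in[-1,1]^t$. The claim follows. ∎

Below, $\operatorname{dist}$ denotes $\ell_1$ distance. We use a standard consequence of Auerbach's lemma: every $d$-dimensional subspace $W\subseteq\mathbb R^V$ is the range of a projection $Q$ with $\|Q\|_{1\to1}\le d$. For this projection,
$$\operatorname{dist}(y,W)\le\|(I-Q)y\|_1\le(d+1)\operatorname{dist}(y,W). \tag{5}$$

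**Lemma 4.4 (Low-dimensional currents).** *Let $n\le N$, and let $h^1,\dots,h^n:V\to\mathbb R$ be such that each $Lh^s$ is a difference of two standard basis vectors. Define $A_v[u,s]=F_{uv}(h^s(u)-h^s(v))$. Then:*

*(a) $\sum_{u,v}\max_s|A_v[u,s]|\le2N$.*

*(b) There are subspaces $W_v\subseteq\mathbb R^V$ of dimension at most $t^2$ such that $\sum_v\operatorname{dist}(A_ve_s,W_v)=O(t^4)$ for every $s$.*

*Proof.* **Bounding individual currents.** Let $\mathcal D(f)=\sum_{u,v}F_{uv}(f(u)-f(v))^2$. Let $\operatorname{res}(u,v)$ be the effective resistance in the undirected network with conductances $F_{uv}+F_{vu}$. Whenever $F_{uv}>0$, we have $(f(u)-f(v))^2\le\operatorname{res}(u,v)\mathcal D(f)$. Foster's theorem states that $\sum F_{uv}\operatorname{res}(u,v)\le N-1$, where the sum is over these pairs.

Fix $h=h^s$ and an interval of length $\lambda$. Let $\chi$ clip real numbers to this interval, and let $\Phi'=\chi$. Because $\chi$ is nondecreasing and $1$-Lipschitz,
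$$\tfrac12(\chi(x)-\chi(y))^2\le\Phi(x)-\Phi(y)-\chi(y)(x-y).$$
Substitute $x=h(u)$ and $y=h(v)$, and sum with weights $F_{uv}$. By (4),
$$\tfrac12\mathcal D(\chi\circ h)\le\sum_v\chi(h(v))\,(Lh)(v)\le\lambda .$$
Choosing the interval with endpoints $h(u)$ and $h(v)$ gives $|h(u)-h(v)|\le2\operatorname{res}(u,v)$. This holds for every $s$, so Foster's theorem proves (a).

**Testing with Cauchy combinations.** Fix a nonempty set $J\subseteq[n]$, and put
$$\omega_v=\inf_{\dim W<t}\ \sum_{s\in J}\operatorname{dist}(A_ve_s,W).$$
We will show that $\sum_v\omega_v=O(t^4|J|)$.

Let $\zeta^1,\dots,\zeta^t\in\mathbb R^n$ have independent standard Cauchy entries on $J$ and zeros elsewhere. Define
$$d_v=\min_l\ \operatorname{dist}\big(A_v\zeta^l,\ \operatorname{span}\{A_v\zeta^{l'}:l'\ne l\}\big).$$
Apply Lemma 4.3 to $f_l=\sum_s\zeta^l_sh^s$. Since $\theta_v$ has an entry $\pm1$, we have $d_v\le\|\sum_l\theta_{v,l}A_v\zeta^l\|_1$. Therefore
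$$\sum_vd_v\le2\sum_l\|\zeta^l\|_1. \tag{6}$$

The right side involves $q=t|J|$ Cauchy variables. With probability at least $3/4$, all have magnitude at most $4q$. Each satisfies $\mathbb E\big[|\zeta|\,1_{|\zeta|\le4q}\big]=O(\log(2q))=O(t)$. By Markov's inequality, the right side of (6) is $O(t^2|J|)$ with probability at least $1/2$.

**Bounding $d_v$ from below.** Fix $v$ and $l$, and condition on all $\zeta^{l'}$ with $l'\ne l$. Let $W$ be the span of the corresponding vectors $A_v\zeta^{l'}$. Take $Q$ as in (5), and put $X=(I-Q)A_v$.

Coordinate $u$ of $X\zeta^l$ is Cauchy with scale $a_u=\sum_{s\in J}|X[u,s]|$, and $\sum_ua_u\ge\omega_v$ by (5). This coordinate has magnitude below $a_u/(16t)$ with probability at most $1/(16t)$. By Markov's inequality, such coordinates carry more than half of $\sum_ua_u$ with probability at most $1/(8t)$. Outside that event, (5) gives
$$\operatorname{dist}(A_v\zeta^l,W)\ge\frac{\|X\zeta^l\|_1}{t}\ge\frac{\omega_v}{32t^2}.$$

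A union bound over $l$ shows that $d_v<\omega_v/(32t^2)$ with probability at most $1/8$. Applying Markov's inequality again, with weights $\omega_v$, we obtain $\sum_vd_v\ge\sum_v\omega_v/(64t^2)$ with probability at least $3/4$. This event intersects the event bounding (6). Since the $\omega_v$ are deterministic, $\sum_v\omega_v=O(t^4|J|)$.

**Covering every index.** Choose subspaces within $1/N$ of each infimum. At least half of the indices $s\in J$ then have total distance $O(t^4)$ to these subspaces. Start with $J=[n]$, remove these indices, and repeat. At most $t$ repetitions are needed. Taking $W_v$ to be the sum of the subspaces chosen for $v$ proves (b). ∎

**Lemma 4.5 (Low-rank sensitivity).** *For every $B$ with $\|B\|<1$, there are matrices $R_j$ satisfying (3) with $K=O(\log^6n)$.*

*Proof.* **Removing signs.** Let $\sigma_{ij}\in\{\pm1\}$ be the sign of $B_{ij}$, with $\sigma_{ij}=1$ at zero entries. On $[n]\times\{\pm1\}$, define $P_{(i,a),(j,a\sigma_{ij})}=|B_{ij}|$, with all other entries zero. Let $\Gamma=(I-P)^{-1}$. The matrix $P$ maps $(y,-y)$ to $(By,-By)$, so
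$$G_{si}=\Gamma_{(s,1),(i,1)}-\Gamma_{(s,1),(i,-1)} .$$
Writing $Y_v[u,s]=\Gamma_{(s,1),u}P_{uv}$, we obtain
$$S_j[i,s]=Y_{(j,1)}[(i,\sigma_{ij}),s]-Y_{(j,-1)}[(i,-\sigma_{ij}),s]. \tag{7}$$

**Building a circulation.** Let $\pi^\top=\mathbf 1^\top\Gamma$, a positive vector. Add a vertex $0$, so that $N=2n+1$, and for $u,v\ne0$ set
$$F_{uv}=\pi_uP_{uv},\qquad F_{0v}=1,\qquad F_{u0}=\pi_u\Big(1-\sum_vP_{uv}\Big),\qquad F_{00}=0.$$
The row and column sums at $u\ne0$ both equal $\pi_u$. Vertex $0$ is then balanced as well, so $F$ is a circulation.

Define $h^s(u)=\Gamma_{(s,1),u}/\pi_u$ and $h^s(0)=0$. The identity $\Gamma(I-P)=I$, together with the fact that $Lh^s$ sums to zero, gives $Lh^s=e_{(s,1)}-e_0$. Hence Lemma 4.4 applies.

**Defining the remainder.** Let $Q_v$ project onto $W_v$ as in (5), and put $E_v=(I-Q_v)A_v$. Lemma 4.4 and the bound $\|I-Q_v\|_{1\to1}\le t^2+1$ give
$$\max_s\sum_{u,v}|E_v[u,s]|=O(t^6),\qquad \sum_{u,v}\max_s|E_v[u,s]|\le2N(t^2+1).$$
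For $u,v\ne0$ we have $Y_v[u,s]-A_v[u,s]=F_{uv}h^s(v)$, a matrix of rank at most one. On these rows, $Y_v-E_v$ therefore has rank at most $t^2+1$. Define $R_j$ by (7) with $E$ in place of $Y$. All three bounds in (3) follow. ∎

We now combine Lemmas 4.2 and 4.5.

**Theorem 4.6 (SpEQ's guarantee).** *Let $\|B\|\le\kappa<1$. The output $\tilde B$ of Algorithm 1 satisfies $\|\tilde B\|\le\kappa$, is supported on the support of $B$, and has $O(n\varepsilon^{-2}\ell^{37})$ nonzero entries of $O(\ell)$ bits each. For every activation satisfying Assumption 4.1 and every fixed $c\in\mathbb R^n$, its equilibrium $\tilde z$ satisfies*
$$\Pr\big[\|\tilde z-z\|\le\varepsilon\|z\|\big]\ge1-\delta .$$

*Proof.* The norm and support are preserved by construction. Rounding deletes all entries that are not live, so at most $6Kn/\rho$ remain. Since $K=O(\ell^6)$ and $T=O(\ell^{15})$, this is the stated number.

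**Bounding the number of rounds.** Consider a round with $m>6Kn/\rho$ live entries. By (3), at most $Kn/\rho$ of them are not free, and step 2 imposes at most $n+Kn$ independent constraints. Hence $\dim\mathcal U\ge m/2$.

Before the truncation in step 3, $\sum\xi_{ij}^2$ has mean $\dim\mathcal U$ and never exceeds $m$. By Hoeffding's inequality, truncation occurs with probability at most $2n^2e^{-\beta^2/2}=1/4$. After truncation, $\xi$ is therefore symmetric in distribution, with $\mathbb E\sum\xi_{ij}^2\ge m/4$.

Use the potential
$$\Psi=\sum_{(i,j)\text{ live}}\ln(4|B_{ij}|/\tau),\qquad m\le\Psi\le m\Lambda .$$
Entries that are not live never change. An entry that ceases to be live has magnitude at least $\tau/2$, so its term is positive when it is dropped. By symmetry of $\xi$,
$$\mathbb E\Psi'\le\Psi+\frac12\sum_{i,j}\mathbb E\ln(1-\gamma^2\xi_{ij}^2)\le\Psi-\frac{\gamma^2m}{8}\le\Big(1-\frac{\gamma^2}{8\Lambda}\Big)\Psi .$$
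Set $\Psi=0$ once at most $6Kn/\rho$ entries are live. Initially $\Psi\le n^2\Lambda$, so after $T$ rounds $\mathbb E\Psi\le\delta/2$. Too many entries thus remain live with probability at most $\delta/2$.

**Bounding the error of one round.** Condition on all earlier rounds. This fixes the current matrix $B$ and its equilibrium, which we call $y$. Let $B'$ be the updated matrix, and put $M=(I-B)^{-1}(B'-B)$. The second constraint in step 2 gives
$$M_{sj}=\gamma\sum_iS_j[i,s]\xi_{ij}=\gamma\sum_iR_j[i,s]\xi_{ij}.$$
In particular, $\|M\|\le\gamma\beta K=1/2$.

Moreover, $(My)_s=\gamma\langle a,\xi\rangle$, where $a_{ij}=R_j[i,s]y_j$ on free entries and $a_{ij}=0$ elsewhere. By (3) and the definition of a free entry, $\sum a_{ij}^2\le\rho K\|y\|^2$. Orthogonal projection does not increase this sum, and truncation can only replace $\langle a,\xi\rangle$ by zero. Hoeffding's inequality and a union bound over $s$ give, except with probability $\delta/(2T)$,
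$$\|My\|\le\gamma\sqrt{2\rho K\ln(4nT/\delta)}\ \|y\|\le\frac{\varepsilon}{16T}\|y\| .$$
By Lemma 4.2, the equilibrium moves by at most $\varepsilon\|y\|/(4T)$.

**Combining the errors.** With probability at least $1-\delta$, the algorithm reaches its target size and every round obeys this bound. The total movement before rounding is then at most $(e^{\varepsilon/4}-1)\|z\|\le\varepsilon\|z\|/2$. Rounding adds at most $(\varepsilon/4)(1+\varepsilon/2)\|z\|$. The sum is at most $\varepsilon\|z\|$. ∎

### 4.3 Personalization through Private Heads

Suppose the clients hold $q$ inputs in total, chosen independently of the server's randomness. Run SpEQ with $\delta/q$ in place of $\delta$, which increases the size by a factor polylogarithmic in $q$. With probability at least $1-\delta$, the same sparse layer is accurate on all these inputs. The output of every head that is $L_0$-Lipschitz in the max norm then changes by at most $\varepsilon L_0\|z\|$. This includes the heads of clients that the server has never seen.

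*Remark 4.7.* Theorem 4.6 compresses $B$ and leaves $c=Cx+b$ intact. One can also sample $O(\varepsilon^{-2}\log(n/\delta))$ entries from each row of $C$. Since $c\mapsto z$ is $H$-Lipschitz, this adds an error of at most $\varepsilon H\|C\|\|x\|$ with probability at least $1-\delta$. That extra error is not relative to $\|z\|$.

*Remark 4.8.* If $B/\kappa$ is a transition matrix, the identity activation gives the discounted value function. The activations $\phi_i(u)=\max\{u,\psi_i\}$ give the value of optimal stopping with payoff $\psi$. The same sparsifier therefore preserves these values at every state, for each fixed reward and payoff.

## 5 Lower Bounds

### 5.1 Setup

The following bounds apply to arbitrary codes, whose messages need not describe a layer. Both constructions store bit strings in $B$ and read them through the equilibrium.

**Lemma 5.1 (Reconstruction).** *Let $\varepsilon\le10^{-3}$, $\lambda>0$ and $1600\le k\le(\lambda/(1000\varepsilon))^2$. Consider matrices of norm at most $\kappa$, indexed by strings $a_1,\dots,a_r\in\{0,1\}^k$. Suppose that for every $i\le r$ and $x\in\{\pm1\}^k$ there are an injection, a neuron and a constant, all independent of the strings, with the following property: the neuron's equilibrium value is the constant plus $y=\lambda\langle a_i,x\rangle/k$, and $\|z\|\le|y|+2$. Then every $(\varepsilon,1/3)$-code has length at least $rk/72$.*

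*Proof.* Greedy selection and Hoeffding's inequality give a set $\mathcal C\subseteq\{0,1\}^k$ with pairwise Hamming distances at least $k/4$ and $|\mathcal C|\ge e^{k/8}\ge2^{k/6}$. Draw the $a_i$ independently and uniformly from $\mathcal C$.

Fix $i$. The message and seed determine an estimate $w(x)$ of $\langle a_i,x\rangle$ for every $x$. Say that $a\in\mathcal C$ *fits* $x$ if
$$|w(x)-\langle a,x\rangle|\le\varepsilon\big(|\langle a,x\rangle|+2k/\lambda\big).$$
The string $a_i$ fits each $x$ with probability at least $2/3$. By Markov's inequality, it fits at least 60% of all $x$ with probability at least $1/6$.

Now let $a\ne a'$ belong to $\mathcal C$. By Chebyshev's inequality, both $|\langle a,x\rangle|$ and $|\langle a',x\rangle|$ are at most $10\sqrt k$ for at least 98% of all $x$. If both strings fit such an $x$, then
$$|\langle a-a',x\rangle|\le20\varepsilon\sqrt k+4\varepsilon k/\lambda\le0.024\sqrt k .$$
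For uniform $x$, this inner product is a sum of at least $k/4$ independent signs. Its values are spaced by $2$, and each has probability at most $2/\sqrt k$. The fraction of $x$ fitted by both strings is therefore at most $0.02+0.048+2/\sqrt k<0.2$.

Thus at most one string fits 60% of all $x$, and $a_i$ can be recovered with probability at least $1/6$. By Fano's inequality, the message and seed carry at least $k/36-1\ge k/72$ bits of information about $a_i$. The strings and the seed are independent, so the message length is at least the sum of these quantities over $i$. ∎

### 5.2 Main Results

For the rest of Section 5, assume that $\kappa\ge1/2$, that $\varepsilon\le10^{-5}$, and that $n\ge6400$ is even. Let $r$ be the largest power of two that is at most $n/4$. Given $\lambda\ge1/2$, put
$$k=\min\big\{\lfloor n/4\rfloor,\ \lfloor(\lambda/(1000\varepsilon))^2\rfloor\big\}\ge1600 .$$
Unused neurons have zero weights and zero injection.

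**Theorem 5.2 (Optimality for ReLU).** *For the ReLU activation, every $(\varepsilon,1/3)$-code has length $\Omega(n\min\{n,\varepsilon^{-2}\})$. A deterministic code, which must be accurate on all injections simultaneously, has length $\Omega(n^2)$.*

*Proof.* Use source neurons $s_0,s_1,\dots,s_k$ with zero rows in $B$. Choose their injections so that $s_0=1$ and $s_j=1+x_j$. For each $i\le r$, add a neuron with zero injection and pre-activation
$$\frac\kappa k\sum_{j=1}^k\big(a_{ij}s_j+(1-a_{ij})s_0\big)=\kappa+\frac\kappa k\langle a_i,x\rangle\ge0 . \tag{8}$$
Its row has $\ell_1$ norm $\kappa$, and $\|z\|\le2$. Lemma 5.1 with $\lambda=\kappa$ proves the first claim.

For the second claim, take $k=\lfloor n/4\rfloor$ and strings from $\mathcal C$. Two distinct tuples of strings have some $a_i\ne a'_i$, and a suitable $x$ gives $\langle a_i-a'_i,x\rangle\ge k/4$. Their equilibria then differ by at least $\kappa/4>4\varepsilon$, so they cannot share a message. At least $rk/6$ bits are needed. ∎

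Together with Theorem 4.6 and plain rounding, this identifies the optimal length for ReLU as $\tilde\Theta(n\min\{n,\varepsilon^{-2}\})$.

### 5.3 Effect of the Component-Wise Assumption

The MaxMin activation [18] divides the neurons into pairs and maps each pair $(u,u')$ to $(\max\{u,u'\},\min\{u,u'\})$. It is order-preserving and non-expansive in the max norm, so the layer remains well posed. Unlike a component-wise activation, it lets the input select which row lies on a feedback loop.

**Theorem 5.3 (Quadratic cost of depth for MaxMin).** *Suppose in addition that $H\ge2\log_2n$. For the MaxMin activation, every $(\varepsilon,1/3)$-code has length*
$$\Omega\Big(n\min\Big\{n,\ \frac{H^2}{\varepsilon^2\log^2n}\Big\}\Big).$$
*The optimal length is therefore $\tilde\Theta(n\min\{n,H^2\varepsilon^{-2}\})$.*

*Proof.* Call a pair of neurons a *gate*, and call its maximum the gate's value. Build a complete binary tree of $r-1$ gates in $D=\log_2r$ levels. The bottom level has $r$ pre-activations $u_1,\dots,u_r$. The pre-activations of every higher gate are $\kappa$ times the values of its two children. The root thus has value $y=\kappa^{D-1}\max_{i'}u_{i'}$.

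Add $k+1$ gates, each with two identical pre-activations, whose values are
$$s_0=\kappa y,\qquad s_j=\kappa y+x_j\quad(1\le j\le k).$$
Define $u_{i'}$ by the left side of (8) for the string $a_{i'}$, plus an injection $c_{i'}$. Then
$$u_{i'}=\kappa^2y+\frac\kappa k\langle a_{i'},x\rangle+c_{i'} .$$
The construction uses $2(r+k)\le n$ neurons, and every row has $\ell_1$ norm at most $\kappa$.

To read $a_i$, set $c_i=0$ and $c_{i'}=-1$ for $i'\ne i$. Since $|\langle a_i-a_{i'},x\rangle|\le k$, the maximum is attained at $i$. Solving for $y$ gives
$$y=\lambda\frac{\langle a_i,x\rangle}{k},\qquad \lambda=\frac{\kappa^D}{1-\kappa^{D+1}} .$$
Every neuron has magnitude at most $|y|+2$. Since $D+1\le\log_2n\le H/2$, Bernoulli's inequality gives $\kappa^D\ge1/2$ and $1-\kappa^{D+1}\le(\log_2n)/H$. Hence $\lambda\ge H/(2\log_2n)\ge1$, and Lemma 5.1 gives the lower bound. The matching upper bound follows from (2) and plain rounding. ∎

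## 6 Conclusion

For a max-norm contractive layer with a nondecreasing, component-wise non-expansive activation, $\tilde O(n/\varepsilon^2)$ bits of the feedback matrix preserve every neuron on each fixed input with high probability. In the parameter range of Section 5, this bound, capped at $n^2$, is optimal for ReLU up to logarithmic factors. The effective depth enters only through logarithms, whereas sorting neurons in pairs makes its cost quadratic.

We have not optimized the logarithmic factors or analyzed the encoder's running time, and Theorem 4.6 gives no saving at the widths tested in [1]. The theorem concerns sending a layer for evaluation. It does not cover training on averages of compressed uploads, or component-wise activations that are not monotone.
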